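# Convex combinations of mixed equilibrium resolvents with a common convex function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu, Ceng and Song handle finitely many mixed equilibrium problems with a common convex function $\varphi$ by averaging their resolvents. We determine when every such average is the resolvent of one mixed equilibrium problem with the same $\varphi$. Under the standard assumptions, on any nonempty closed convex subset of a real Hilbert space, this happens if and only if a Jensen gap formed from $\varphi$, the weights and the parameters is jointly convex and lower semicontinuous. When all resolvents have the same parameter $r$, only quadratic functions qualify on the whole space, while the entropy qualifies on the orthant. For a compact convex body in $\mathbb R^d$ and $\varphi$ of class $C^2$ in its interior, we also prove a dichotomy at each $r$. Either $(I+r\nabla^2\varphi)^{-1}$ is concave and one problem always suffices, or, for every $N$, some convex combination of $N+1$ resolvents is not a convex combination of $N$ resolvents.

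**MSC:** 47H05; 47H09; 49J40; 26B25

**Keywords:** mixed equilibrium problem; resolvent average; Jensen gap; Carathéodory number

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. We write $\mathcal V(C)$ for the set of lower semicontinuous (lsc) convex functions $C\to\mathbb R$, and $\mathcal B(C)$ for the set of bifunctions $F:C\times C\to\mathbb R$ such that, for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)\in\mathcal V(C)$.

For $F\in\mathcal B(C)$ and $\varphi\in\mathcal V(C)$, the mixed equilibrium problem [1] asks for $x\in C$ with
$$F^\varphi(x,y):=F(x,y)+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in C.$$
Its solution set is $\operatorname{MEP}(F,\varphi)$. Since $F^\varphi\in\mathcal B(C)$, the theory of equilibrium problems gives the following.

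**Proposition 1.1** (see [2], [3, Lemma 2.12]) *For $r>0$ and $z\in H$ there is exactly one $u=T_r^{(F,\varphi)}z\in C$ such that*
$$rF^\varphi(u,y)+\langle u-z,y-u\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
*The resolvent $T_r^{(F,\varphi)}$ is firmly nonexpansive, and its fixed point set is $\operatorname{MEP}(F,\varphi)$.*

We abbreviate $T_r^F=T_r^{(F,0)}$ and $\operatorname{prox}_\varphi=T_1^{(0,\varphi)}$.

In 2014, Hu, Ceng and Song [4] passed from one mixed equilibrium problem to $N$ of them through the scheme
$$\begin{cases}z_n=\sum_{m=1}^N\beta_{n,m}T_{r_{n,m}}^{(F_m,\varphi)}x_n,\\ y_n=\delta_nW_nGz_n+(1-\delta_n)z_n,\\ x_{n+1}=P_C[\alpha_n\gamma f(x_n)+(I-\alpha_n\mu B_3)W_nGy_n].\end{cases}\tag{1.2}$$
Here $W_n$ and $G$ are nonexpansive, $f$ is Lipschitz, and $B_3$ is Lipschitz and strongly monotone. The $N$ problems enter only in the first line, and they all share the function $\varphi$.

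Averages of resolvents have a long history. In 1965, Moreau [5] proved that proximal mappings form a convex set. In 2008, Bauschke *et al.* [6] developed the corresponding proximal average of functions, and Goebel [7] then extended it to saddle functions.

In 2016, Bartz *et al.* [8] studied which properties of maximal monotone operators survive the averaging of their resolvents. Strong monotonicity is one of them. This is the closest earlier result known to us, and it corresponds to the case in which $\varphi$ is a multiple of $\|\cdot\|^2$. More general compositions and mixtures of resolvents appear in [9, 10]. Averaging the bifunctions themselves is a different operation: Ha *et al.* [11] showed that it can create solutions that are not common solutions.

We have not found the following questions about (1.2) in the literature.

**Question 1** For which $\varphi$, weights and parameters is $\sum_m\beta_mT_{r_m}^{(F_m,\varphi)}$ always of the form $T_r^{(F,\varphi)}$, with the same $\varphi$?

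**Question 2** If one problem does not suffice, does some fixed number of problems suffice?

Theorem 3.1 answers Question 1 with no assumption of smoothness, boundedness or finite dimension. Put $\psi_s=\frac12\|\cdot\|^2+s\varphi$. The reduction is always possible exactly when the Jensen gap
$$J(x_1,\dots,x_N)=\sum_{m=1}^N\beta_m\psi_{r_m}(x_m)-\psi_r\Bigl(\sum_{m=1}^N\beta_mx_m\Bigr)\tag{1.3}$$
is convex and lsc on $C^N$. Joint convexity of Jensen gaps was studied by Burbea and Rao [12], and that of Bregman distances by Bauschke and Borwein [13]. Its connection with concavity of the inverse Hessian comes from those works.

Theorem 3.2 answers Question 2 in the negative when $C\subset\mathbb R^d$ is a compact convex body and $\varphi$ is $C^2$ in its interior.

## 2 Preliminaries

We use the following standard facts [14, Chapter 2]. A function $g\in\mathcal V(C)$ is weakly lsc, is continuous on each closed segment in $C$, and has a continuous affine minorant. For $x,y\in C$ and $\varepsilon>0$, the set
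$$\partial_\varepsilon g(x)=\{x^*:\langle x^*,w-x\rangle\le g(w)-g(x)+\varepsilon,\ \forall w\in C\}$$
is nonempty, and the directional derivative $g'(x;y-x)\in[-\infty,\infty)$ satisfies
$$g'(x;y-x)\le\sup\{\langle x^*,y-x\rangle:x^*\in\partial_\varepsilon g(x)\}.\tag{2.1}$$

For $u=T_r^{(F,\varphi)}z$, inequality (1.1) gives
$$rF(u,y)+\psi_r(y)-\psi_r(u)\ge\langle z,y-u\rangle,\quad\forall y\in C.\tag{2.2}$$
Replacing $y$ by $u+t(y-u)$ and letting $t\downarrow0$, we get $rF(u,y)+\psi_r'(u;y-u)\ge\langle z,y-u\rangle$. If also $u'=T_r^{(F,\varphi)}z'$, then (A2) yields
$$\psi_r'(u;u'-u)+\psi_r'(u';u-u')\ge-\langle z'-z,u'-u\rangle.\tag{2.3}$$

Given weights $\beta_m>0$ with sum $1$, we equip $H^N$ with the inner product $\langle X,Y\rangle=\sum_m\beta_m\langle x_m,y_m\rangle$ and write $\bar X=\sum_m\beta_mx_m$.

**Lemma 2.1** (see [6], [8, Fact 1.3]) *If $f_1,\dots,f_N\in\mathcal V(C)$, then*
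$$p(y)=\inf_{Y\in C^N,\ \bar Y=y}\ \sum_m\beta_m\bigl[f_m(y_m)+\tfrac12\|y_m\|^2\bigr]-\tfrac12\|y\|^2$$
*belongs to $\mathcal V(C)$, and $\operatorname{prox}_p=\sum_m\beta_m\operatorname{prox}_{f_m}$.*

The next lemma is a standard form of the existence theorem of [2].

**Lemma 2.2** *Let $F\in\mathcal B(C)$, and suppose that $\{x\in C:F(o,x)\le0\}$ is bounded for some $o\in C$. Then some $x\in C$ satisfies $F(x,\cdot)\ge0$.*

*Proof* By (1.1) and (A2), $x_n=T_n^Fo$ satisfies
$$F(y,x_n)\le n^{-1}\langle x_n-o,y-x_n\rangle,\quad\forall y\in C.$$
Taking $y=o$ shows that $\{x_n\}$ is bounded. A weak cluster point $x$ then satisfies $F(\cdot,x)\le0$. For $y_t=x+t(y-x)$ we obtain $0=F(y_t,y_t)\le tF(y_t,y)$, and (A3) gives $F(x,y)\ge0$. □

The necessity part of Theorem 3.1 rests on a cancellation property. Estimate (2.5) in its proof is of the type used for enlargements by Burachik and Svaiter [15].

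**Lemma 2.3** *Let $F\in\mathcal B(C)$ and $\varphi,p\in\mathcal V(C)$. If $T_1^{(F,\varphi)}=\operatorname{prox}_p$, then $p-\varphi\in\mathcal V(C)$.*

*Proof* For $E\in\mathcal B(C)$, let $E'(x;v)$ be the directional derivative of $E(x,\cdot)$ at $x$. Given $x,y\in C$, put $v=y-x$ and $x_t=x+tv$. For $0<s<1$ the numbers $E'(x_s;\pm v)$ are finite, and (A2) and (A4) give
$$E'(x_t;v)\le-E'(x_s;-v)\le E'(x_s;v),\quad0\le t<s<1.\tag{2.4}$$

We first claim that $T_1^{E_1}=T_1^{E_2}$ implies $E_1'=E_2'$. Take $x^*\in\partial_\varepsilon E_1(x,\cdot)(x)$ and $y^*\in\partial_\varepsilon E_2(y,\cdot)(y)$. Let $w$ be the common value of the resolvents at $z=(x+x^*+y+y^*)/2$, and put $w^*=z-w$. By (1.1) and (A2),
$$\langle x^*-w^*,x-w\rangle\ge-\varepsilon,\qquad\langle y^*-w^*,y-w\rangle\ge-\varepsilon.$$
Since $x^*+y^*-2w^*=-(x+y-2w)$,
$$\begin{aligned}\langle x^*-y^*,x-y\rangle&=2\langle x^*-w^*,x-w\rangle+2\langle y^*-w^*,y-w\rangle+\|x+y-2w\|^2\\&\ge-4\varepsilon.\end{aligned}\tag{2.5}$$
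By (2.1), $E_1'(x;y-x)+E_2'(y;x-y)\le0$. Applying this with $x_t$ in place of $y$ gives
$$E_1'(x;v)\le-E_2'(x_t;-v)\le E_2'(x_t;v)\le\frac{E_2(x_t,x_s)}{s-t},\quad0<t<s<1.$$
Let $t\downarrow0$, using (A3), and then let $s\downarrow0$. We get $E_1'(x;v)\le E_2'(x;v)$, and the claim follows by symmetry.

Put $g=p-\varphi$, and apply the claim to $F^\varphi$ and $(x,y)\mapsto p(y)-p(x)$. The function $t\mapsto g(x_t)$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, where its right derivative is $F'(x_t;v)$. By (2.4), $g$ is convex and $g(y)-g(x)\ge F'(x;y-x)$. Hence, for $z\in H$ and $u=T_1^Fz$,
$$g(y)\ge g(u)+\langle z-u,y-u\rangle,\quad\forall y\in C.$$
It follows that the lsc hull $\bar g$ belongs to $\mathcal V(C)$, that $\bar g(u)=g(u)$, and that $u=\operatorname{prox}_{\bar g}z$.

Thus $T_1^F=\operatorname{prox}_{\bar g}$. By the claim, $g$ and $\bar g$ have the same right derivatives on every open segment. So $g-\bar g$ is constant on $C$, and it vanishes at $u$. □

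For sufficiency we need a technical device that restores (A3). It uses the parts of a convex set [16] and a passage from bifunctions to saddle functions (*cf.* [17]).

**Lemma 2.4** *Let $\Lambda:C\times C\to\mathbb R$ satisfy* (A1), (A2), (A4) *and*

(S) *whenever $c>\Lambda(x,y)$, there is $\sigma\in(0,1]$ with $\Lambda(x+\sigma(y-x),x)\ge-c\sigma$.*

*Then there are $E\in\mathcal B(C)$ and $\rho:C\to(0,1]$ such that*
$$\Lambda(x,x+t(y-x))\le tE(x,y),\quad\forall x,y\in C,\ 0<t\le\rho(x).\tag{2.6}$$

*Proof* Let $\hat\Lambda(x,y)$ be the supremum of $\sum_i\lambda_i\Lambda(x_i,y)$ over all finite convex combinations $x=\sum_i\lambda_ix_i$ of points of $C$. If $y=\sum_j\mu_jy_j$ is another such combination, then
$$\sum_i\lambda_i\Lambda(x_i,y)+\sum_j\mu_j\Lambda(y_j,x)\le\sum_{i,j}\lambda_i\mu_j[\Lambda(x_i,y_j)+\Lambda(y_j,x_i)]\le0.$$
Thus $\hat\Lambda\ge\Lambda$ is finite, satisfies (A1), (A2) and (A4), and is concave in its first variable.

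For $x,o\in C$, put
$$\pi(x,o)=\sup\{\theta\in[0,1]:x\in\theta o+(1-\theta)C\}.$$
By convexity of $C$, $\pi(\cdot,o)$ is concave and $\pi(x,z)\ge\pi(x,o)\pi(o,z)$. Hence $\pi(x,y)\pi(y,x)>0$ defines an equivalence relation, and each open segment in $C$ lies in one class. Choose one point in each class, and let $o(x)$ be the point chosen in the class of $x$. Define
$$\rho(x)=\pi(x,o(x)),\qquad E(x,y)=\frac{\hat\Lambda(x,x+\rho(x)(y-x))}{\rho(x)}.$$
Conditions (A1), (A4) and (2.6) are immediate, and (A2) holds because $E\le\hat\Lambda$.

To prove (A3), fix $x,y,z\in C$ and put $x_t=x+t(z-x)$ and $\rho_t=\rho(x_t)$. By (A2) and (A4), there is $M$ such that $\hat\Lambda(x_t,q)\le M$ for $t\in[0,1]$ and $q\in\{x,y,z\}$. The same bound then holds for $q\in\operatorname{conv}\{x,y,z\}$.

*Case 1: $x_{-\tau}\in C$ for some $\tau>0$.* The functions $t\mapsto\rho_t$ and $t\mapsto\hat\Lambda(x_t,q)$ are concave on $(-\tau,1)$, hence continuous at $0$. The coefficients of
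$$p_t=(1-\rho_t)(1-t)x+(1-\rho_t)tz+\rho_ty$$
converge to those of $p_0$ as $t\downarrow0$. So $p_t=(1-\varepsilon_t)p_0+\varepsilon_tq_t$ with $q_t\in\operatorname{conv}\{x,y,z\}$ and $0\le\varepsilon_t\to0$. Therefore
$$E(x_t,y)\le\rho_t^{-1}\bigl[(1-\varepsilon_t)\hat\Lambda(x_t,p_0)+\varepsilon_tM\bigr]\to E(x,y).$$

*Case 2: there is no such $\tau$.* Then $\pi(x_t,z)=t$ for $0<t<1$. These points $x_t$ share a base point $o$, and $\pi(o,z)\ge\pi(o,x_{1/2})/2>0$. Thus $\rho_t\le t/\pi(o,z)\to0$.

Let $c>E(x,y)$. Apply (S) to the points $x$, $x+\rho_0(y-x)$ and the number $c\rho_0$. This gives $q=x+\sigma(y-x)$ with $0<\sigma\le1$ and $\hat\Lambda(q,x)\ge-c\sigma$. Put
$$s_t=\frac{\sigma(1-t)}{1-\sigma t},\qquad\varepsilon_t=\frac{t(1-\sigma)}{1-\sigma t},$$
so that $x_t+s_t(y-x_t)=(1-\varepsilon_t)q+\varepsilon_tz$. For small $t$ we have $\rho_t\le s_t$, and hence
$$E(x_t,y)\le s_t^{-1}\hat\Lambda(x_t,x_t+s_t(y-x_t))\le s_t^{-1}\bigl[-(1-\varepsilon_t)\hat\Lambda(q,x_t)+\varepsilon_tM\bigr].$$
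The right side tends to $-\hat\Lambda(q,x)/\sigma\le c$. This proves (A3). □

## 3 Main results

We begin with Question 1.

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\varphi\in\mathcal V(C)$. Let $r,r_1,\dots,r_N>0$, and let $\beta_1,\dots,\beta_N>0$ have sum $1$. The following are equivalent:*

(a) *for all $F_1,\dots,F_N\in\mathcal B(C)$ there is $F\in\mathcal B(C)$ such that*
$$\sum_{m=1}^N\beta_mT_{r_m}^{(F_m,\varphi)}=T_r^{(F,\varphi)}\quad\text{on }H;\tag{3.1}$$

(b) *such an $F$ exists whenever $F_m(x,y)=\langle b_m,y-x\rangle$ with $b_1,\dots,b_N\in H$;*

(c) *the function $J$ in* (1.3) *is convex and lsc on $C^N$.*

*Proof* Clearly (a) implies (b). Step 1 proves that (b) implies (c). In Steps 2–4 we assume (c) and prove (a).

Step 1. We show that (b) makes $J$ a supremum of convex lsc functions.

For $A=(a_1,\dots,a_N)\in H^N$, take $b_m=-a_m/r_m$. Then $T_{r_m}^{(F_m,\varphi)}=\operatorname{prox}_{f_m}$ with $f_m=r_m\varphi-\langle a_m,\cdot\rangle$. Let $p$ be as in Lemma 2.1. By (b), $\operatorname{prox}_p=T_1^{(rF,r\varphi)}$ for some $F\in\mathcal B(C)$. Lemma 2.3 shows that
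$$g_A(y):=p(y)-r\varphi(y)=\inf_{\bar Y=y}\{J(Y)-\langle A,Y\rangle\}$$
belongs to $\mathcal V(C)$.

We have $J(X)\ge g_A(\bar X)+\langle A,X\rangle$ for all $A$ and all $X\in C^N$. Given $X$ and $\varepsilon>0$, choose $a_m\in\partial_\varepsilon\psi_{r_m}(x_m)$. The last term of (1.3) is constant on $\{Y:\bar Y=\bar X\}$, so $g_A(\bar X)\ge J(X)-\langle A,X\rangle-\varepsilon$. Therefore
$$J(X)=\sup_{A\in H^N}\{g_A(\bar X)+\langle A,X\rangle\},$$
and (c) follows.

Step 2. We show that
$$J(X)/\|X\|\to\infty\quad\text{as }\|X\|\to\infty\text{ in }C^N\text{ with }\bar X\text{ bounded}.\tag{3.2}$$

The closed sets $\{\psi_r\le k\}$, $k\in\mathbb N$, cover $C$. By Baire's theorem, $\psi_r$ is bounded above on a relative neighborhood of some $o\in C$. Put $O=(o,\dots,o)$.

Suppose that $d_n=\|X^n-O\|\to\infty$, that $\{\bar X^n\}$ is bounded, and that $J(X^n)\le Ld_n$. Fix $R>0$ and, for large $n$, put $Z^n=O+(R/d_n)(X^n-O)\in C^N$. Convexity gives
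$$\limsup_nJ(Z^n)\le J(O)+LR.$$
On the other hand, $\bar Z^n\to o$, $\|Z^n-O\|=R$, and $\varphi$ has a continuous affine minorant. Hence
$$\liminf_nJ(Z^n)\ge\tfrac12R^2-\kappa(1+R)$$
with $\kappa$ independent of $R$. For large $R$ these estimates are incompatible, which proves (3.2).

Step 3. We construct a bifunction to which Lemma 2.4 applies.

Given $F_1,\dots,F_N\in\mathcal B(C)$, define
$$K(X,Y)=\sum_m\beta_mr_mF_m(x_m,y_m)+J(Y)-J(X).$$
By (c), $K\in\mathcal B(C^N)$. By (3.2), $K(X,Y)\to\infty$ as $\|Y\|\to\infty$ with $X$ fixed and $\bar Y$ bounded. Weak compactness and weak lower semicontinuity then show that the convex function
$$k_X(y)=\inf_{\bar Y=y}K(X,Y)$$
is finite and lsc on $C$. Following the pattern of the saddle function average in [7], put
$$\Lambda(x,y)=\sup_{\bar X=x}k_X(y).$$
Since $k_X(\bar Y)+k_Y(\bar X)\le K(X,Y)+K(Y,X)\le0$, the bifunction $\Lambda$ is finite and satisfies (A2) and (A4).

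Fix $x,y\in C$ and $a\in H$. Apply Lemma 2.2 to $K(X,Y)-\langle a,\bar Y-\bar X\rangle$ on the closed convex set $\{X\in C^N:\bar X\in[x,y]\}$. The mean $q\in[x,y]$ of a solution satisfies
$$\Lambda(q,q')\ge\langle a,q'-q\rangle,\quad\forall q'\in[x,y].\tag{3.3}$$
For $x=y$ this gives (A1), and (S) is then trivial at $(x,x)$.

For $x\ne y$ and $c>\Lambda(x,y)$, choose $a$ with $\langle a,y-x\rangle=c$. Taking $q'=y$ in (3.3) excludes $q=x$. So $q=x+\sigma(y-x)$ with $\sigma>0$, and $q'=x$ gives $\Lambda(q,x)\ge-c\sigma$. Thus (S) holds. Let $E\in\mathcal B(C)$ be given by Lemma 2.4, and set $F=E/r$.

Step 4. We verify (3.1).

Fix $z\in H$, and put $u_m=T_{r_m}^{(F_m,\varphi)}z$, $U=(u_1,\dots,u_N)$ and $u=\bar U$. Averaging the $N$ inequalities (2.2) gives
$$K(U,Y)+\psi_r(\bar Y)-\psi_r(u)\ge\langle z,\bar Y-u\rangle,\quad\forall Y\in C^N.$$
Consequently,
$$\Lambda(u,y)+\psi_r(y)-\psi_r(u)\ge\langle z,y-u\rangle,\quad\forall y\in C.$$
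Replace $y$ by $u+t(y-u)$, use (2.6) and the convexity of $\varphi$, divide by $t$, and let $t\downarrow0$. The result is (1.1), so $u=T_r^{(F,\varphi)}z$. □

**Remark 3.1** Suppose that the weights and parameters in the first line of (1.2) are positive and independent of $n$, and that (c) holds. Then (1.2) generates the same sequence as its one-problem version for $(F,\varphi)$. If the $N$ problems have a common solution, then $\operatorname{MEP}(F,\varphi)=\bigcap_m\operatorname{MEP}(F_m,\varphi)$ by [8, Corollary 1.10(iii)]. The obstruction in Theorem 3.1 comes entirely from retaining $\varphi$, since (c) always holds for $\varphi=0$.

Let $\mathcal R_r=\{T_r^{(F,\varphi)}:F\in\mathcal B(C)\}$. Taking equal parameters in Theorem 3.1 gives a test for convexity of this set.

**Corollary 3.1** *Let $\varphi\in\mathcal V(C)$ and $r>0$. Then $\mathcal R_r$ is convex if and only if*
$$(x,y)\mapsto\frac18\|x-y\|^2+r\Bigl[\frac{\varphi(x)+\varphi(y)}2-\varphi\Bigl(\frac{x+y}2\Bigr)\Bigr]\tag{3.4}$$
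*is convex and lsc on $C\times C$.*

*Proof* Put $x_t=(1-t)x+ty$ and $J_t(x,y)=(1-t)\psi_r(x)+t\psi_r(y)-\psi_r(x_t)$. Then (3.4) is $J_{1/2}$. By Theorem 3.1, it suffices to show that $J_{1/2}\in\mathcal V(C^2)$ implies $J_t\in\mathcal V(C^2)$ for all $t\in(0,1)$. We have $J_0=J_1=0$ and
$$J_{(s+t)/2}(x,y)=\tfrac12J_s(x,y)+\tfrac12J_t(x,y)+J_{1/2}(x_s,x_t),$$
which settles dyadic $t$. As $s\mapsto J_s(x,y)$ is concave and continuous, $J_t$ is the supremum of $(t/s)J_s$ over dyadic $s\in(t,1)$. □

On the whole space the criterion is rigid.

**Corollary 3.2** *Let $C=H$, $\varphi\in\mathcal V(H)$ and $r>0$. Then $\mathcal R_r$ is convex if and only if $\varphi(x)=\frac12\langle Qx,x\rangle+\langle b,x\rangle+c$ for a bounded positive semidefinite self-adjoint operator $Q$, some $b\in H$ and some $c\in\mathbb R$.*

*Proof* For such $\varphi$, (3.4) equals $\frac18\langle(I+rQ)(x-y),x-y\rangle$, which is convex and continuous.

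Conversely, let $J_{1/2}$ be convex. It is continuous, because a finite convex lsc function on $H$ is continuous, and it vanishes on the diagonal. For $X\in H^2$ and diagonal $D$,
$$J_{1/2}(X+D)=\lim_{t\downarrow0}J_{1/2}\bigl((1-t)X+t(D/t)\bigr)\le J_{1/2}(X).$$
Using $-D$ gives equality. Hence $\varphi(x+v)+\varphi(x-v)-2\varphi(x)$ does not depend on $x$. The odd part of $\varphi-\varphi(0)$ therefore satisfies Jensen's equation, and its even part satisfies the parallelogram law. By continuity, the first is linear and the second is a bounded quadratic form, which is nonnegative by convexity. □

For smooth $\varphi$ the criterion becomes a matrix inequality. Here and below, matrices are ordered by positive semidefiniteness.

**Corollary 3.3** *In Theorem* 3.1*, let $H=\mathbb R^d$ and $\operatorname{int}C\ne\emptyset$, and let $\varphi$ be $C^2$ on $\operatorname{int}C$. Then* (a) *holds if and only if*
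$$\sum_{m=1}^N\beta_m\bigl(I+r_m\nabla^2\varphi(x_m)\bigr)^{-1}\preceq\bigl(I+r\nabla^2\varphi(\bar X)\bigr)^{-1},\quad\forall X\in(\operatorname{int}C)^N.\tag{3.5}$$
*In particular, $\mathcal R_r$ is convex if and only if $(I+r\nabla^2\varphi)^{-1}$ is concave on $\operatorname{int}C$.*

*Proof* For positive definite matrices $P_m$,
$$\min_{\bar V=v}\sum_m\beta_m\langle P_mv_m,v_m\rangle=\Bigl\langle\Bigl(\sum_m\beta_mP_m^{-1}\Bigr)^{-1}v,v\Bigr\rangle.$$
Taking $P_m=\nabla^2\psi_{r_m}(x_m)$ shows that (3.5) is equivalent to $\nabla^2J\succeq0$ on $(\operatorname{int}C)^N$. In that case the lsc hull of the restriction of $J$ to this open set is convex. It is given by limits along segments from an interior point [18, Theorem 7.5]. Since $J$ is continuous on segments, this hull equals $J$ on $C^N$. □

We turn to Question 2. Let $\mathcal R_r^N$ be the set of convex combinations of at most $N$ elements of $\mathcal R_r$. Allowing parameters $s\ge r$ would give the same sets, because $T_s^{(F,\varphi)}=T_r^{(\tilde F,\varphi)}$ for
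$$r\tilde F(x,y)=sF(x,y)+(s-r)(\varphi(y)-\varphi(x)).$$

**Theorem 3.2** *Let $C\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\varphi\in\mathcal V(C)$ be $C^2$ on $\operatorname{int}C$, and let $r>0$. If $(I+r\nabla^2\varphi)^{-1}$ is concave on $\operatorname{int}C$, then $\mathcal R_r^N=\mathcal R_r$ for all $N$. Otherwise every inclusion in*
$$\mathcal R_r\subset\mathcal R_r^2\subset\mathcal R_r^3\subset\cdots$$
*is strict.*

*Proof* The first assertion is contained in Corollary 3.3. For the second, write $\psi=\psi_r$ and choose a unit vector $w$ such that
$$h(u)=\langle(\nabla^2\psi(u))^{-1}w,w\rangle\in(0,1]$$
is not concave on $\operatorname{int}C$. Extend $h$ to $C$ by upper limits from the interior. The extension is upper semicontinuous.

Suppose that $\mathcal R_r^{N+1}=\mathcal R_r^N$ for some $N$. Replacing $N+1$ terms at a time by $N$ terms, we get $\mathcal R_r^n\subset\mathcal R_r^N$ for all $n$. We derive a contradiction in four steps.

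Step 1. We show that every $S\in\mathcal R_r$ satisfies
$$D(S,z):=\limsup_{\delta\downarrow0}\frac{\langle w,S(z+\delta w)-Sz\rangle}{\delta}\le h(Sz),\quad\forall z\in\mathbb R^d.\tag{3.6}$$

Let $u=Sz$ and $\kappa>h(u)$. Choose an open ball $B$ about $u$ with $h\le\kappa$ on $C\cap B$. For $q\in\operatorname{int}C$, the Cauchy–Schwarz inequality gives
$$\langle w,v\rangle^2\le h(q)\langle\nabla^2\psi(q)v,v\rangle,\quad\forall v\in\mathbb R^d.$$
So $\psi-\langle w,\cdot\rangle^2/(2\kappa)$ is convex on $B\cap\operatorname{int}C$. By continuity along segments from a point of this set, it is convex on $B\cap C$.

For small $\delta$, the point $u'=S(z+\delta w)$ lies in $B$. Then (2.3) gives
$$\kappa^{-1}\langle w,u'-u\rangle^2\le-\psi'(u;u'-u)-\psi'(u';u-u')\le\delta\langle w,u'-u\rangle.$$
Thus $\langle w,u'-u\rangle\le\kappa\delta$, and (3.6) follows.

Step 2. We find a nonconvex contact set and a continuous average of its points.

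Let $\hat h$ be the least concave majorant of $h$ on $C$. There is $c\in\operatorname{int}C$ with $\hat h(c)>h(c)$. Choose an affine function $\ell\ge\hat h$ with $\ell(c)=\hat h(c)$. The set
$$Z=\{u\in C:h(u)=\ell(u)\}$$
is compact, and $c\notin Z$.

By Carathéodory's theorem, compactness and upper semicontinuity, $\hat h(c)=\sum_kt_kh(c_k)$ for some finite convex combination $c=\sum_kt_kc_k$ with all $t_k>0$. Necessarily all $c_k\in Z$, so $c\in\operatorname{conv}Z$. Hence there is a finite set $V\subset Z$ of extreme points of $\operatorname{conv}Z$ with $c\in\operatorname{conv}V$.

For $\zeta$ outside finitely many hyperplanes, $\langle\zeta,\cdot\rangle$ has a unique maximizer $e(\zeta)$ on $V$. Each $v\in V$ is the value of $e$ on a nonempty open cone. Let $\nu$ be the uniform probability measure on the unit ball, and put
$$\Theta(\zeta)=\int e(\zeta+\xi)\,d\nu(\xi).$$
Then $\Theta$ is continuous, and it takes each value $v\in V$ on a nonempty open set.

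Fix a dense sequence $\{\zeta_i\}$ of distinct points of $\mathbb R^d$. By the strong law of large numbers, there is a sequence $\{\xi_m\}$ such that all $v_{im}=e(\zeta_i+\xi_m)$ are defined and
$$\frac1n\sum_{m=1}^nv_{im}\to\Theta(\zeta_i),\quad\forall i.\tag{3.7}$$

Step 3. We construct $T^n\in\mathcal R_r^n$ and $R_n>0$ such that, for each $i$,
$$T^n(R_n\zeta_i)\to\Theta(\zeta_i),\qquad D(T^n,R_n\zeta_i)>\ell\bigl(T^n(R_n\zeta_i)\bigr)-\frac1n\quad(n\ge i).\tag{3.8}$$

Fix $n$. For each $v\in V$ choose $\tilde v\in\operatorname{int}C$ with $\|\tilde v-v\|<1/n$ and $h(\tilde v)>\ell(\tilde v)-1/n$. Take these points close enough to $V$ that, for $i,m\le n$, the index $v=v_{im}$ is still the unique maximizer of $\langle\zeta_i+\xi_m,\tilde v\rangle$. For small $\varepsilon>0$, the points $u_{im}=\tilde v_{im}+\varepsilon\zeta_i$ with $i,m\le n$ lie in $\operatorname{int}C$ and satisfy
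$$\|u_{im}-v_{im}\|<1/n,\qquad h(u_{im})>\ell(u_{im})-1/n.\tag{3.9}$$

The strictly convex function
$$\Phi_m(\zeta)=\max_{v\in V}\langle\zeta+\xi_m,\tilde v\rangle+\frac\varepsilon2\|\zeta\|^2$$
has gradient $u_{im}$ at $\zeta_i$. So $\zeta_i$ is the unique maximizer of $\langle\cdot,u_{im}\rangle-\Phi_m$. Define
$$g_m(u)=\max_{i\le n}\bigl\{R_n[\langle\zeta_i,u\rangle-\Phi_m(\zeta_i)]-\langle\nabla\psi(u_{im}),u\rangle\bigr\}.$$
For $R_n$ large enough, only the $i$th affine function is active near $u_{im}$, for all $i,m\le n$.

The mapping $T_m=\operatorname{prox}_{r\varphi+g_m}$ belongs to $\mathcal R_r$, with bifunction $(g_m(y)-g_m(x))/r$. Its value at $z$ minimizes $\psi+g_m-\langle z,\cdot\rangle$ on $C$. By the inverse function theorem, for small $\eta$,
$$T_m(R_n\zeta_i+\eta)=(\nabla\psi)^{-1}\bigl(\nabla\psi(u_{im})+\eta\bigr).$$
Thus $T_m$ has value $u_{im}$ and derivative $(\nabla^2\psi(u_{im}))^{-1}$ at $R_n\zeta_i$. By (3.7) and (3.9), $T^n=\frac1n\sum_{m\le n}T_m$ satisfies (3.8).

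Step 4. We show that $c\in Z$.

By assumption, $T^n=\sum_{j=1}^N\gamma_j^nS_j^n$ with convex weights $\gamma_j^n$ and $S_j^n\in\mathcal R_r$. From (3.6) and (3.8),
$$0\le\sum_{j=1}^N\gamma_j^n(\ell-h)\bigl(S_j^n(R_n\zeta_i)\bigr)<\frac1n,\quad i\le n.\tag{3.10}$$
Since $C$ is compact, along a diagonal subsequence we have $\gamma_j^n\to\gamma_j$ and $S_j^n(R_n\zeta_i)\to s_{ji}$ for all $i,j$. Discard the indices with $\gamma_j=0$. As $\ell-h$ is nonnegative and lsc, (3.8) and (3.10) give
$$s_{ji}\in Z,\qquad\sum_j\gamma_js_{ji}=\Theta(\zeta_i).\tag{3.11}$$

Resolvents are monotone, so each set $\{(\zeta_i,s_{ji}):i\ge1\}$ is monotone. Extend it to a maximal monotone operator $\Sigma_j$. The graph of $\Sigma_j$ is closed, $Z$ is compact and $\{\zeta_i\}$ is dense. Hence $\Sigma_j\zeta$ meets $Z$ for every $\zeta$.

Choose any $s_j\in\Sigma_j\zeta$, one for each $j$. By (3.11),
$$\Bigl\langle\Theta(\zeta')-\sum_j\gamma_js_j,\ \zeta'-\zeta\Bigr\rangle\ge0$$
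for $\zeta'=\zeta_i$, and therefore for all $\zeta'$. Taking $\zeta'=\zeta+t\eta$ with arbitrary $\eta$ and letting $t\downarrow0$, we obtain $\sum_j\gamma_js_j=\Theta(\zeta)$. The $s_j$ were chosen independently, so each $\Sigma_j\zeta$ is a singleton. Consequently $\operatorname{ran}\Sigma_j\subset Z$.

Each $v\in V$ equals $\Theta(\zeta_i)$ for some $i$. Since $v$ is extreme in $\operatorname{conv}Z$, (3.11) forces $s_{ji}=v$. Thus $V\subset\operatorname{ran}\Sigma_j$. The closure of the range of a maximal monotone operator is convex [19, Chapter 21], and so
$$c\in\operatorname{conv}V\subset\overline{\operatorname{ran}\Sigma_j}\subset Z.$$
This contradicts Step 2. □

The first example shows that both alternatives can occur for the same $\varphi$.

**Example 3.1** Let $C=[-1,1]$ and $\varphi(x)=x^4/12$. The second derivative of $(1+rx^2)^{-1}$ is $2r(3rx^2-1)(1+rx^2)^{-3}$. Hence $\mathcal R_r$ is convex for $r\le1/3$, while for $r>1/3$ the sets $\mathcal R_r^N$ are all different.

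**Example 3.2** Let $C=[0,\infty)^d$ and $\varphi(x)=\sum_ix_i\log x_i$, with $0\log0=0$. Condition (3.5) reads
$$\sum_m\beta_m\frac{t_m}{t_m+r_m}\le\frac{\bar t}{\bar t+r},\quad\forall t_1,\dots,t_N>0,$$
where $\bar t=\sum_m\beta_mt_m$. It holds for $r\le\min_mr_m$, by concavity of $t/(t+r)$. Conversely, taking $t_m=t$ and $t_k=t^2$ for $k\ne m$, and letting $t\downarrow0$, gives $r\le r_m$. So the reduction (3.1) is always possible exactly when $r\le\min_mr_m$. Since (c) passes to closed convex subsets of $C$, this condition is also sufficient on the probability simplex.

**Example 3.3** Lower semicontinuity cannot be omitted from (c). Let
$$C=\Bigl\{x\in\ell^2:x_i\ge0,\ \sum_ix_i\le1\Bigr\},\qquad\varphi(x)=\Bigl(\sum_ix_i\Bigr)^2.$$
Then $\varphi\in\mathcal V(C)$, and (3.4) is the convex function $\frac18\|x-y\|^2+\frac r4(\sum_ix_i-\sum_iy_i)^2$. Let $x^n$ have its first $n$ coordinates equal to $1/n$ and the others zero. Then $x^n\to0$. The values at $(x^n,e_1)$ tend to $1/8$, while the value at $(0,e_1)$ is $1/8+r/4$. So $\mathcal R_r$ is not convex for any $r>0$.

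Theorem 3.2 does not cover unbounded sets, nonsmooth functions or infinite dimensions, and we do not know whether the dichotomy always holds there. One basic case of this kind can be settled directly.

**Example 3.4** Let $C=\mathbb R$ and $\varphi(x)=|x|$, and put
$$Tz=\frac1N\sum_{m=1}^N\operatorname{prox}_\varphi(z-3m).$$
Then $T\in\mathcal R_1^N$. Almost everywhere $0\le1-T'\le1/N$, and $T'=1$ outside a bounded set.

Suppose that $T=\sum_j\gamma_jS_j$ is a convex combination with $\gamma_j>0$ and $S_j\in\mathcal R_{r_j}$, where the $r_j>0$ are arbitrary. Then $0\le\gamma_j(1-S_j')\le1-T'$ almost everywhere, so $S_j$ takes both signs. By (2.3), $S_jz<0<S_jz'$ implies $z'-z>2r_j$. Thus $S_j$ vanishes on an interval, and so $\gamma_j\le1/N$. At least $N$ problems are therefore needed, whatever their parameters.

## References

1. Ceng, LC, Yao, JC: A hybrid iterative scheme for mixed equilibrium problems and fixed point problems. J. Comput. Appl. Math. **214**, 186-201 (2008)
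2. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63**, 123-145 (1994)
3. Combettes, PL, Hirstoaga, SA: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117-136 (2005)
4. Hu, HY, Ceng, LC, Song, YL: General iterative algorithms for mixed equilibrium problems, a general system of generalized equilibria and fixed point problems. J. Inequal. Appl. **2014**, 470 (2014)
5. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273-299 (1965)
6. Bauschke, HH, Goebel, R, Lucet, Y, Wang, X: The proximal average: basic theory. SIAM J. Optim. **19**, 766-785 (2008)
7. Goebel, R: The proximal average for saddle functions and its symmetry properties with respect to partial and saddle conjugacy. J. Nonlinear Convex Anal. **11**, 1-11 (2010)
8. Bartz, S, Bauschke, HH, Moffat, SM, Wang, X: The resolvent average of monotone operators: dominant and recessive properties. SIAM J. Optim. **26**, 602-634 (2016). Numbering as in arXiv:1505.02718
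9. Combettes, PL: Resolvent and proximal compositions. arXiv:2209.06200 (2022)
10. Bùi, MN, Combettes, PL: Integral resolvent and proximal mixtures. arXiv:2311.04790 (2023)
11. Ha, NTT, Thanh, TTH, Hai, NN, Manh, HD, Dinh, BV: A note on the combination of equilibrium problems. arXiv:1904.06013 (2019)
12. Burbea, J, Rao, CR: On the convexity of some divergence measures based on entropy functions. IEEE Trans. Inf. Theory **28**, 489-495 (1982)
13. Bauschke, HH, Borwein, JM: Joint and separate convexity of the Bregman distance. In: Butnariu, D, Censor, Y, Reich, S (eds.) Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 23-36. Elsevier, Amsterdam (2001)
14. Zălinescu, C: Convex Analysis in General Vector Spaces. World Scientific, Singapore (2002)
15. Burachik, RS, Svaiter, BF: ε-Enlargements of maximal monotone operators in Banach spaces. Set-Valued Anal. **7**, 117-132 (1999)
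16. Bauer, H, Bear, HS: The part metric in convex sets. Pac. J. Math. **30**, 15-33 (1969)
17. Bianchi, M, Hadjisavvas, N, Pini, R: Representative functions of maximal monotone operators and bifunctions. arXiv:1507.08989 (2015)
18. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
19. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
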